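\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\mathsf T}

\title{Long vector trifferent codes have at most $1.498^n$ words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A vector trifferent code is a set of words of length $n$ over the unit sphere
of $\mathbb R^3$ in which any three distinct words carry an orthonormal basis
in some coordinate. Della Fiore bounded the size of such a code $C$ by
$(1+o(1))(3/2)^n$. We prove that
\[
        |C|\le 1.498^n
\]
for all sufficiently large $n$. The bound is new also for ternary trifferent
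codes, for which Girardi, Della Fiore, Lami and Dalai recently proved the base
$\frac32\exp(-10^{-10})$ and announced the base $1.49993\ldots$. We follow the
outline of their argument, with two new tools: a family of $4\times4$ matrices
that gives a fourth-moment estimate directly on the sphere, and a method for
extracting a coefficient by means of harmonic measure on a slit disc.
\end{abstract}

\maketitle

\section{Introduction}

A subset of $\{0,1,2\}^n$ is a trifferent code if any three of its words
display all three symbols in some coordinate. Write $T(n)$ for the maximum size
of such a code. The bound $T(n)\le2(3/2)^n$ goes back to Elias \cite{Elias}.
Bhandari and Khetan gained a factor of order $n^{2/5}$ \cite{BK1}, and later
one of order $n^{1/2}$ \cite{BK2}. The base $3/2$ was lowered only in December
2026, when Girardi, Della Fiore, Lami and Dalai \cite{GDLD} proved that
\[
        T(n)\le (3/2)^n\exp(-10^{-10}n)
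\]
for large $n$. A footnote in their paper announces, without proof, that
$10^{-10}$ can be replaced by $0.000042831$. This corresponds to the base
$1.49993\ldots$.

In the vector version of the problem, due to Bhandari and Khetan \cite{BKvec},
the symbols are the points of the unit sphere $S^2\subset\mathbb R^3$. A set
$C\subset(S^2)^n$ is \emph{vector trifferent} if any three distinct words
$x,y,z\in C$ have a coordinate $i$ where $x_i,y_i,z_i$ form an orthonormal
basis. We say that such a coordinate \emph{separates} the triple. Ternary
trifferent codes are the case in which every symbol is a standard basis vector.
Upper bounds do not pass automatically from the ternary to the vector problem.
The orthogonality graph of $S^2$ is not $3$-colorable \cite{GZ}, and the random
restrictions of \cite{GDLD}, which forbid one of three letters in a coordinate,
have no evident counterpart on the sphere. For vector trifferent codes, the
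bound $(\sqrt2+o(1))(3/2)^n$ of \cite{BKvec} was improved by Della Fiore
\cite{DF} to
\[
        |C|\le(1+o(1))\left(\frac32\right)^n .
\]

We lower the base in the vector problem to a value below the ternary ones
quoted above.

\begin{theorem}\label{thm:main}
There is an $n_0$ such that, for all $n\ge n_0$, every vector trifferent code
$C\subset(S^2)^n$ satisfies
\[
        |C|\le 1.498^n .
\]
In particular, $T(n)\le1.498^n<(3/2)^n\exp(-0.00133\,n)$ for $n\ge n_0$.
\end{theorem}

The plan of the proof is that of \cite{GDLD}. A sum of squares centered at a
codeword produces a polynomial $W(\rho)$ with nonnegative coefficients, whose
constant term is large when $C$ is large. It splits as $W=D+Q$, where $D$ is a
sum over pairs of words and $Q$ is a sum over triples of distinct words.
Trifference forces $Q(1)=0$. A fourth moment and H\"older's inequality with
exponents $4/3$ and $4$ show that $Q$ is small on an interval to the right of
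$1$. These facts are incompatible with a large constant term. Our contribution
lies in how the three steps are carried out.

First, we extend the sum of squares of \cite{GDLD} to the sphere, using a
positive kernel that depends affinely on the projector onto the center. Sums
over pairs are controlled by the packing inequality of \cite{DF} and by an
operator form of Elias's bound.

Second, \cite{GDLD} takes the fourth moment of a character sum on
$\mathbb F_2^{2n}$ and applies it to randomly restricted subcodes. We work on
the whole code, with the matrices
\[
        \Psi(u)=\bigl(I-(1+\eta)uu^\tp\bigr)\oplus\bigl(\eta(2-\eta)\bigr)^{1/4},
        \qquad u\in S^2,\quad 0<\eta\le1 .
\]
A product of four of them has trace zero as soon as three of the four vectors
are orthonormal. For $\eta=1$ and standard basis vectors, the diagonal entries
are, up to sign, the characters used in \cite{GDLD}. Most of our gain comes
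from small $\eta$.

Third, we replace the explicit test polynomial of \cite{GDLD} by a test
function obtained, through duality, from the harmonic measure of a slit disc.
(For a recent use of complex analysis in bounds for binary codes, see
\cite{Salmon}.) The numerical part of the proof consists of two four-line
tables of values of elementary functions.

\section{Two centered inequalities}

Throughout, $C\subset(S^2)^n$ is a nonempty finite vector trifferent code and
$M=|C|$. Finiteness is no loss, since subsets of vector trifferent codes are
vector trifferent. Sums over words range over $C$. For $u\in S^2$ and
$x,y\in C$ put
\[
        \Pi_u=uu^\tp,\qquad P_u=I-\Pi_u,\qquad
        P_x=\bigotimes_{i=1}^nP_{x_i},\qquad
        d(x,y)=|\{i:x_i\perp y_i\}| .
\]
We recall Della Fiore's packing inequality, with his proof.

\begin{lemma}[{\cite[Lemma 1]{DF}}]\label{lem:packing}
For every $x\in C$ we have $\sum_{y\ne x}2^{-d(x,y)}\le1$.
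\end{lemma}

\begin{proof}
Color each circle $S^2\cap x_i^\perp$ with $0$ and $1$ so that a quarter turn
swaps the colors. To $y\ne x$ attach the subcube of $\{0,1\}^n$ in which the
$i$-th bit equals the color of $y_i$ whenever $y_i\perp x_i$. Its density is
$2^{-d(x,y)}$. For distinct $y,z\ne x$, the two subcubes conflict in any
coordinate separating $x,y,z$, so they are disjoint.
\end{proof}

The next lemma is a vector form of the upper distance estimate in
\cite[Lemma 1]{GDLD}.

\begin{lemma}\label{lem:pairs}
Let $\alpha_i\ge\beta_i/2\ge0$ for $1\le i\le n$. Then, for every $x\in C$,
\[
        \sum_{y}\prod_{i=1}^n
        \Bigl(\alpha_i\bigl(1-\ip{x_i}{y_i}^2\bigr)+\beta_i\ip{x_i}{y_i}^2\Bigr)
        \le 2\prod_{i=1}^n\Bigl(\alpha_i+\frac{\beta_i}2\Bigr).
\]
\end{lemma}

\begin{proof}
We first show that $\sum_yP_y$ has operator norm at most $2$. If $y,y',y''$
are distinct, then $P_yP_{y'}P_{y''}=0$, because the tensor factor at a
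separating coordinate vanishes. Let
$V:\bigoplus_y\operatorname{ran}P_y\to(\mathbb R^3)^{\otimes n}$ be the
summation map. Then $VV^\tp=\sum_yP_y$ and $V^\tp V=I+N$, where $N$ has zero
diagonal blocks and off-diagonal blocks $P_yP_z$. The off-diagonal blocks of
$N^2$ vanish, and its diagonal blocks are $\sum_{z\ne y}P_yP_zP_y$. The
summands here are symmetric contractions with pairwise products zero. Hence
$\|N^2\|\le1$ and $\|VV^\tp\|=\|I+N\|\le2$.

Now put $A_i=\frac{\beta_i}2P_{x_i}+(\alpha_i-\frac{\beta_i}2)\Pi_{x_i}$. This
matrix is positive semidefinite with trace $\alpha_i+\beta_i/2$, and
$\Tr(A_iP_{y_i})$ is the $i$-th factor on the left side of the lemma. With
$A=\bigotimes_iA_i$, that side equals $\Tr(A\sum_yP_y)\le2\Tr A$.
\end{proof}

\section{A positive kernel on triples}

We fix once and for all
\[
        a=0.526,\qquad \Delta(\rho)=\frac12+a^2(1+\rho).
\]
For $u,v,w\in S^2$ we abbreviate
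\[
        p=\ip uv^2,\qquad q=\ip uw^2,\qquad r=\ip vw^2,\qquad
        t=\ip uv\ip vw\ip wu,
\]
and define $L_\rho(u;v,w)=G_0(u;v,w)+\rho\,G_1(u;v,w)$, where
\[
        G_0=a^2+a(1-a)(p+q)+(1-a)^2t,\qquad
        G_1=a^2(2r-3t+p+q-1).
\]
The kernel $L_\rho$ is symmetric in $v,w$. Substitution gives
\begin{align}
        L_\rho(u;v,w)&=a^2(1-\rho)\quad\text{if $u,v,w$ are orthonormal},
        \label{eq:orth}\\
        L_\rho(u;v,v)&=a^2(1+\rho)(1-p)+p,\label{eq:diag}\\
        L_\rho(v;v,w)&=a(1-r)+r.\label{eq:deg}
\end{align}
Set
\[
        W(\rho)=\frac1M\sum_{x}\ \sum_{y,z\ne x}\ \prod_{i=1}^nL_\rho(x_i;y_i,z_i).
\]
Let $D(\rho)$ be the contribution of the terms with $y=z$, and let $Q=W-D$.
These are polynomials of degree at most $n$. We write $W_k$ and $D_k$ for the
coefficients of $\rho^k$ in $W$ and $D$. For ternary codes, $W$ and $D$ agree
up to normalization with the polynomials of \cite[Section 2.3]{GDLD}.

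\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}
\item[(i)] $W_k\ge0$ and $D_k\ge0$ for all $k$, and $Q(1)=0$.
\item[(ii)] $D(\rho)\le2\Delta(\rho)^n$ for all $\rho\ge0.81$.
\item[(iii)] $0.684^nM\le1+\sqrt{W_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$, and write $v'=P_uv$ and $w'=P_uw$. Since
$\ip{v'}{w'}=\ip vw-\ip uv\ip uw$, we have
\begin{align*}
        G_0&=\ip{au+(1-a)\Pi_vu}{\,au+(1-a)\Pi_wu},\\
        a^{-2}G_1&=\bigl(2\ip{v'}{w'}^2-\|v'\|^2\|w'\|^2\bigr)
        +\ip uv\ip uw\ip{v'}{w'}.
\end{align*}
If we identify $u^\perp$ with $\mathbb C$, the expression in parentheses is
the real inner product of the complex squares $(v')^2$ and $(w')^2$. Thus
$G_0$ and $G_1$ are positive semidefinite kernels in $(v,w)$. For fixed $x$,
the coefficient of $\rho^k$ in $\prod_iL_\rho(x_i;y_i,z_i)$ is a sum of
products of such kernels, so it is positive semidefinite in $(y,z)$. This
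gives $W_k,D_k\ge0$. By \eqref{eq:orth}, every term of $Q(1)$ vanishes. This
proves (i).

Part (ii) follows from \eqref{eq:diag} and \cref{lem:pairs}, since
$1.81a^2>1/2$.

For (iii), let $K(x,y)=\prod_i(a+(1-a)\ip{x_i}{y_i}^2)$. By the formula for
$G_0$, the number $W_0$ is the average over $x$ of
\[
        \Bigl\|\sum_{y\ne x}\bigotimes_i\bigl(ax_i+(1-a)\Pi_{y_i}x_i\bigr)\Bigr\|^2 .
\]
Projecting onto the unit vector $\bigotimes_ix_i$ and applying
Cauchy--Schwarz in $x$, we get
\[
        \sqrt{W_0}\ge\frac1M\sum_{x\ne y}K(x,y)=\frac1M\sum_{x,y}K(x,y)-1 .
\]
As in \cite{DF}, we finish with the Welch bound. For $S\subseteq[n]$, the Gram
matrix of the $M$ unit vectors $\bigotimes_{i\in S}x_i$ has trace $M$ and rank
at most $3^{|S|}$. So the sum of the squares of its entries is at least
$M^23^{-|S|}$. Expanding $K$ gives
\[
        \sum_{x,y}K(x,y)\ge M^2\sum_{S\subseteq[n]}a^{n-|S|}
        \Bigl(\frac{1-a}3\Bigr)^{|S|}=0.684^nM^2 .\qedhere
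\]
\end{proof}

\section{A fourth-moment estimate}

We now bound $Q$ on the interval $J=[1.05^2,1.5^2]$. For $\rho\in J$ define
\[
        \eta=a(\rho-1),\qquad \gamma=\eta(2-\eta),\qquad
        b=\frac{1-a^2(1+\rho)}{1+\eta},\qquad c=1-2b .
\]
On $J$ we have $0<\eta<1$ and $0<b<1/2<a$, so $\gamma,c>0$. Put also
\begin{gather*}
        H(\rho)=2+3\eta+\frac{\eta^2+\eta^4}2,\qquad
        E=2b^{4/3}+c^{4/3}\gamma^{-1/3},\\
        \alpha=\max\{2a^{8/3},E^2/2\},\qquad
        \Gamma(\rho)=(\alpha+E^2/2)^{1/2}.
\end{gather*}
Consider the following $4\times4$ matrices, with diagonal blocks of sizes $3$
and $1$:
\begin{align*}
        \Psi(u)&=\bigl(I-(1+\eta)\Pi_u\bigr)\oplus\gamma^{1/4},\\
        \Phi(v,w)&=\phi(v,w)\oplus\gamma^{-1/4}cr,\qquad
        \phi(v,w)=aP_vP_w+(b-a)(rI-\Pi_w\Pi_v).
\end{align*}
They factor the kernel:
\begin{equation}\label{eq:factor}
        L_\rho(u;v,w)=\Tr\bigl(\Phi(v,w)\Psi(u)\bigr).
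\end{equation}
Indeed, $\Tr\phi+cr=a+(1-a)r$, so the right side equals
\[
        a+(1-a)r-(1+\eta)\bigl[a(1-p-q+t)+(b-a)(r-t)\bigr].
\]
Since $(1+\eta)a=a-a^2+a^2\rho$ and $(1+\eta)(b-a)=1-a-2a^2\rho$, this is
\[
        a^2(1-\rho)+(a-a^2+a^2\rho)(p+q)+2a^2\rho\,r
        +\bigl((1-a)^2-3a^2\rho\bigr)t=G_0+\rho G_1 .
\]

It is useful to let the parameter vary with the coordinate. Fix
$\rho_1,\dots,\rho_n\in J$ and set
\[
        \Psi_x=\bigotimes_i\Psi(x_i),\qquad
        \Phi_{yz}=\bigotimes_i\Phi(y_i,z_i),
\]
where the $i$-th factors are formed with $\rho=\rho_i$. We write $\|X\|_s$ for
the Schatten norm of a matrix $X$, that is, the $\ell^s$ norm of its singular
values.

\begin{lemma}\label{lem:fourth}
We have $\bigl\|\sum_x\Psi_x\bigr\|_4^4\le16M\prod_iH(\rho_i)$.
\end{lemma}

\begin{proof}
If $u,v,w$ are orthonormal, then
$\Psi(u)\Psi(v)\Psi(w)=(-\eta I)\oplus\gamma^{3/4}$. For any fourth unit
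vector $u'$ it follows that
\[
        \Tr\bigl(\Psi(u)\Psi(v)\Psi(w)\Psi(u')\bigr)=-\eta(2-\eta)+\gamma=0 .
\]
Any three of four positions are cyclically consecutive. So in the expansion of
$\Tr(\sum_x\Psi_x)^4$, all terms involving at least three distinct words
vanish.

Eight equality patterns remain. Their terms have one of the forms
$\Tr\Psi_x^2\Psi_y^2$ (possibly with $x=y$), $\Tr(\Psi_x\Psi_y)^2$ and
$\Tr\Psi_x^3\Psi_y$. The second is at most the first, because
$\Tr X^2\le\Tr XX^\tp$ for every real square matrix $X$. So is the third,
because in a single coordinate
\begin{align*}
        \Tr\Psi(v)^2\Psi(w)^2&=(1+\eta)^2(1-r)+(2+\eta^4+\gamma)r,\\
        \Tr\Psi(v)^3\Psi(w)&=(1-\eta)(1+\eta)^2(1-r)+(2+\eta^4+\gamma)r .
\end{align*}
(Both traces are affine in $r$, so it suffices to check $r=0$ and $r=1$.)
Hence the fourth moment is at most $8\sum_{x,y}\Tr\Psi_x^2\Psi_y^2$. Finally,
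$(1+\eta)^2\ge(2+\eta^4+\gamma)/2$, and the sum of these two numbers is
$H(\rho)$. So \cref{lem:pairs} gives the claim.
\end{proof}

The next proof attaches mutually orthogonal subspaces to the pairs of
codewords, in the spirit of the direct-sum argument of \cite{BKvec}. Fix any
linear order on $C$.

\begin{lemma}\label{lem:dual}
We have $\bigl\|\sum_{y<z}\Phi_{yz}\bigr\|_{4/3}^{4/3}\le M\prod_i\Gamma(\rho_i)$.
\end{lemma}

\begin{proof}
The definition gives $\Phi(v,w)^\tp=\Phi(w,v)$ and $\phi(v,w)w=0$. It also
gives $\Phi(v,w)=a\Pi_u\oplus0$ when $u,v,w$ are orthonormal. We claim that
\[
        \Phi_{yz}\Phi_{y'z'}^\tp=0
\]
whenever $\{y,z\}$ and $\{y',z'\}$ are different two-element subsets of $C$,
listed in any order. If $z'\notin\{y,z\}$, take a coordinate $i$ separating
$y,z,z'$. The $i$-th factor of the product is
$a\Pi_{z_i'}\phi(y_i',z_i')^\tp\oplus0=0$. The case $z\notin\{y',z'\}$ follows
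by transposition. Otherwise $z=z'$ and $y\ne y'$, and at a coordinate
separating $y,y',z$ the factor is $a^2\Pi_{y_i'}\Pi_{y_i}\oplus0=0$. This
proves the claim.

Applied to the reversed pairs, the claim also gives
$\Phi_{yz}^\tp\Phi_{y'z'}=0$. Thus the matrices $\Phi_{yz}$ with $y<z$ have
mutually orthogonal row spaces and mutually orthogonal column spaces, and
\begin{equation}\label{eq:additive}
        \Bigl\|\sum_{y<z}\Phi_{yz}\Bigr\|_{4/3}^{4/3}
        =\frac12\sum_y\sum_{z\ne y}\prod_i\|\Phi(y_i,z_i)\|_{4/3}^{4/3}.
\end{equation}

Next we find the singular values of $\phi(v,w)$. Take a two-dimensional
subspace containing $v$ and $w$. On its normal line, $\phi(v,w)$ is
multiplication by $a(1-r)+br$. On the subspace itself we have
$(\Pi_v-\Pi_w)^2=(1-r)I$, or equivalently $rI-\Pi_w\Pi_v=P_vP_w$. There
$\phi(v,w)=bP_vP_w$, with singular values $b\sqrt r$ and $0$. Hence
\[
        e(r):=\|\Phi(v,w)\|_{4/3}^{4/3}
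        =\bigl(a(1-r)+br\bigr)^{4/3}+b^{4/3}r^{2/3}+c^{4/3}\gamma^{-1/3}r^{4/3}.
\]
Use convexity in the first term, $r^{2/3}\le\frac13(1-r)+r$ in the second, and
$r^{4/3}\le r$ in the third. Since $b\le a$, we obtain
$e(r)\le\frac43a^{4/3}(1-r)+Er$. By convexity of the square,
\[
        e(r)^2\le\alpha(1-r)+E^2r .
\]
At $r=0$ there is a factor $2$ to spare, because $e(0)^2=a^{8/3}\le\alpha/2$.
Let $\alpha_i,E_i$ be the values of $\alpha,E$ at $\rho_i$. By
Cauchy--Schwarz, the sum over $z$ in \eqref{eq:additive} is at most
\[
        \Bigl(\sum_{z\ne y}2^{-d(y,z)}\Bigr)^{1/2}
        \Bigl(\sum_{z}\prod_i\bigl(\alpha_i(1-\ip{y_i}{z_i}^2)
        +E_i^2\ip{y_i}{z_i}^2\bigr)\Bigr)^{1/2}.
\]
By \cref{lem:packing,lem:pairs}, this is at most
$\sqrt2\prod_i\Gamma(\rho_i)$. Summing over $y$ completes the proof.
\end{proof}

We use these estimates at four values of $\rho$ only, which we call the
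\emph{nodes}. In the table below the middle columns are rounded to six
decimals, and the last column is an upper bound for $\Gamma^{3/4}H^{1/4}$.
\[
\begin{array}{l|cccccc|c}
\rho&\eta&\gamma&b&E&H&\Gamma^{3/4}H^{1/4}&B(\rho)\\\hline
1.05^2&0.053915&0.104923&0.396890&0.841657&2.163203&1.069266&1.0693\\
1.1^2 &0.110460&0.208719&0.349896&0.831992&2.337555&1.085547&1.0856\\
1.2^2 &0.231440&0.409316&0.263846&0.833843&2.722537&1.128642&1.1287\\
1.5^2 &0.657500&0.882694&0.060816&0.924763&4.282097&1.356553&1.3566
\end{array}
\]
Let $B$ be the function on $J$ that takes the values in the last column and is
affine between consecutive nodes.

\begin{lemma}\label{lem:Q}
For all $\rho\in J$,
\[
        |Q(\rho)|\le8B(\rho)^n,\qquad |Q'(\rho)|\le17nB(\rho)^n .
\]
\end{lemma}

\begin{proof}
Define
\[
        \widetilde Q(\rho_1,\dots,\rho_n)
        =\frac1M\sum_{x,y,z\text{ distinct}}\ \prod_iL_{\rho_i}(x_i;y_i,z_i),
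\]
so that $Q(\rho)=\widetilde Q(\rho,\dots,\rho)$. Suppose first that every
$\rho_i$ is a node. If we add the terms with $y\ne z$ and $x\in\{y,z\}$, then
by \eqref{eq:factor} we obtain
\[
        \frac2M\Tr\Bigl[\Bigl(\sum_{y<z}\Phi_{yz}\Bigr)\Bigl(\sum_x\Psi_x\Bigr)\Bigr].
\]
By H\"older's inequality $|\Tr XY|\le\|X\|_{4/3}\|Y\|_4$
(see \cite[Chapter IV]{Bhatia}) and \cref{lem:fourth,lem:dual}, this has
absolute value at most $4\prod_iB(\rho_i)$. By \eqref{eq:deg} and
\cref{lem:pairs}, the added terms are nonnegative and contribute at most
$4(a+\frac12)^n\le4\prod_iB(\rho_i)$. Therefore
\[
        |\widetilde Q(\rho_1,\dots,\rho_n)|\le8\prod_iB(\rho_i).
\]
Since $\widetilde Q$ is affine in each variable, this inequality extends to
all of $J^n$, one variable at a time. The first assertion follows.

For the same reason, each partial derivative of $\widetilde Q$ equals the
difference quotient between the endpoints of $J$. At $(\rho,\dots,\rho)$ its
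absolute value is at most
\[
        8\,\frac{1.0693+1.3566}{1.1475}\,B(\rho)^{n-1}\le17B(\rho)^n .
\]
Summing over the $n$ variables gives the second assertion.
\end{proof}

\section{Extracting the exponent}

We work in a complex variable $\tau$, which plays the role of $\sqrt\rho$. Let
\[
        Z=\{\tau\in\mathbb C:|\tau-1.2|=0.3\},\qquad Y=[1.05,1.5],
\]
and let $\Omega$ be the open disc bounded by $Z$ with the slit $Y$ removed.
Note that $1\in\Omega$. For a polynomial $f$ put
\[
        \|f\|_*=\max\Bigl\{\max_{\tau\in Z}\frac{|f(\tau)|}{\Delta(|\tau|^2)^{n/2}},\
        \max_{\tau\in Y}\frac{|f(\tau)|}{B(\tau^2)^{n/2}}\Bigr\}.
\]

We need two properties of $B$. Its three affine pieces $\xi_j+\sigma_j\rho$
have, to four decimals,
\[
        (\xi_j,\sigma_j)=(0.9021,\,0.1516),\quad(0.8589,\,0.1874),\quad
        (0.7235,\,0.2814).
\]
The slopes increase, so $B(\rho)=\max_j(\xi_j+\sigma_j\rho)$ on $J$.
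Cauchy--Schwarz then gives
\begin{equation}\label{eq:logconvex}
        B(\tau\tau')^2\le B(\tau^2)B(\tau'^2)\qquad(\tau,\tau'\in Y).
\end{equation}
Moreover $\xi_j>2.25\,\sigma_j$, so each $\log(\xi_j+\sigma_j\tau^2)$ is convex
on $Y$. Hence $\log B(\tau^2)$ is convex on $Y$.

\begin{lemma}\label{lem:harmonic}
Let $\lambda=1.02455$. Every complex polynomial $f$ satisfies
$|f(1)|\le\lambda^n\|f\|_*$.
\end{lemma}

\begin{proof}
Let $\omega$ be the harmonic measure of $\Omega$ at the point $1$. Since
$\log|f|$ is subharmonic, $\log|f(1)|\le\int\log|f|\,d\omega$. For this fact
and for the conformal invariance of harmonic measure, see
\cite[Chapter 4]{Ransford}.

Let $\Lambda$ be the real polynomial of degree one with
$\Lambda(\tau)=\Delta(\tau^2)^{1/2}$ at $\tau=0.9$ and at $\tau=1.5$. To seven
decimals,
\[
        \Lambda(\tau)=1.0308058+0.3041415\,(\tau-1).
\]
On the circle $Z$, both $|\Lambda(\tau)|^2$ and $\Delta(|\tau|^2)$ are affine
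functions of $\operatorname{Re}\tau$. They agree at the two real points of
$Z$, hence on all of $Z$. Also, $\log|\Lambda|$ is harmonic near the closed
disc, so its integral against $\omega$ is $\log\Lambda(1)$. If $\|f\|_*=1$, it
follows that
\begin{equation}\label{eq:twoconst}
        \frac1n\log|f(1)|\le\log\Lambda(1)-\frac12\int_Yg\,d\omega,
        \qquad g(\tau)=\log\frac{\Lambda(\tau)^2}{B(\tau^2)} .
\end{equation}

We compute $\omega$ on $Y$. The map $\zeta=(20\tau-21)/(10\tau-6)$ sends
$\Omega$ onto the unit disc slit along $[0,1)$, and sends $1$ to $-1/4$. Then
$s=\sqrt\zeta$ maps the slit disc onto the upper half of the unit disc, with
base point $\mathrm i/2$. By reflection in the unit circle, the density of
harmonic measure on the diameter is the difference of the half-plane Poisson
kernels at $\mathrm i/2$ and at $2\mathrm i$. The points $\pm s$ correspond to
the same point of $Y$, so on $Y$ we have
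\[
        \tau(s)=\frac35+\frac9{10(2-s^2)},\qquad
        d\omega=\frac4\pi\Bigl(\frac1{1+4s^2}-\frac1{4+s^2}\Bigr)ds,
        \qquad0\le s\le1 .
\]
The integrals of $1$ and of $\tau$ against $\omega$ over $[1.05,\tau(s)]$ are
therefore
\begin{align*}
        F_0&=\frac2\pi\Bigl(\arctan2s-\arctan\frac s2\Bigr),\\
        F_1&=\frac2\pi\Bigl(\arctan2s-\frac34\arctan\frac s2
        -\frac1{20\sqrt2}\log\frac{\sqrt2+s}{\sqrt2-s}\Bigr).
\end{align*}

The function $g$ is concave on $Y$. It thus lies above its piecewise affine
interpolant at the points $\tau_j=1.05,\,1.1,\,1.2,\,1.5$, and
$\int_Yg\,d\omega\ge\sum_j\omega_jg(\tau_j)$ with the following weights
$\omega_j$. If $F_0$ and $F_1$ increase by $f_0$ and $f_1$ over
$[\tau_j,\tau_{j+1}]$, this interval contributes
$(f_1-\tau_jf_0)/(\tau_{j+1}-\tau_j)$ to $\omega_{j+1}$, and the rest of $f_0$
to $\omega_j$. The values are as follows.
\[
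\begin{array}{l|ccc|cc}
\tau_j&s^2&F_0&F_1&\omega_j&g(\tau_j)\\\hline
1.05&0  &0        &0        &>0.2435&>0.0229\\
1.1 &1/5&0.3245104&0.3447821&>0.1246&>0.0367\\
1.2 &1/2&0.3918266&0.4211858&>0.0374&>0.0542\\
1.5 &1  &0.4096655&0.4437816&>0.0039&>0.0309
\end{array}
\]
Hence $\int_Yg\,d\omega>0.0122$. Since $1.03081\,e^{-0.0061}<1.02455$, the
lemma follows from \eqref{eq:twoconst}.
\end{proof}

By duality, \cref{lem:harmonic} provides a combination $\psi_k$ of the
exponentials $\tau^k$, $\tau\in Y$, that is close to $0$ at $k=0$ and close to
$1$ where the coefficients $D_k$ may be large. We have no control on its sign
in between, so we use the squares of its increments as a test function.

\begin{lemma}\label{lem:extract}
For all sufficiently large $n$ we have $W_0=O(n^3\lambda^{2n})$. The threshold
and the implied constant do not depend on $C$.
\end{lemma}

\begin{proof}
Regard a polynomial as a pair of continuous functions, one on $Z$ and one on
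$Y$, with the norm $\|\cdot\|_*$. By \cref{lem:harmonic} and the Hahn--Banach
and Riesz theorems, there are complex measures $\mu$ on $Z$ and $\nu$ on $Y$
such that $f(1)=\int f\,d\mu+\int f\,d\nu$ for all polynomials $f$, and
\begin{equation}\label{eq:measures}
        \int_Z\Delta(|\tau|^2)^{n/2}\,d|\mu|+\int_YB(\tau^2)^{n/2}\,d|\nu|
        \le\lambda^n .
\end{equation}
For $k\ge0$ put
\begin{align*}
        \psi_k&=\int_Y\tau^k\,d\nu=1-\int_Z\tau^k\,d\mu,\\
        \delta_k&=\psi_{k+1}-\psi_k
        =\int_Y\tau^k(\tau-1)\,d\nu=-\int_Z\tau^k(\tau-1)\,d\mu .
\end{align*}
Let $\theta=a^2/\Delta(1)=0.2626\ldots$ and $m=\lfloor\theta n\rfloor$. The
weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
        \Delta(\rho)=\Delta(1)(1-\theta+\theta\rho)\ge\Delta(1)\rho^\theta
        \qquad(\rho>0).
\end{equation}

\emph{The increments have large total mass.}
We have $\lambda^2<1.05$, while $B\ge1.0693$ on $J$ and $\Delta(1)>1.053$.
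Also $|\tau|\ge0.9$ on $Z$. So \eqref{eq:measures} and \eqref{eq:amgm} yield
\[
        |\psi_0|\le\frac{\lambda^n}{1.0693^{n/2}}=o(1),\qquad
        |1-\psi_m|\le\frac{10}9\int_Z|\tau|^{\theta n}\,d|\mu|
        \le\frac{10}9\,\frac{\lambda^n}{\Delta(1)^{n/2}}=o(1).
\]
For large $n$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:mass}
        \sum_{k<m}|\delta_k|^2\ge\frac{|\psi_m-\psi_0|^2}m\ge\frac1n .
\end{equation}

\emph{The increments are small against the tails of $D$.}
Let $U_k=\sum_{j\le k}D_j$ if $k\le\theta n$, and $U_k=\sum_{j>k}D_j$ if
$k>\theta n$. We claim that
\[
        U_k\rho^k\le2\Delta(\rho)^n\qquad(\rho\ge0.81).
\]
If $k\le\theta n$ and $\rho\le1$, or if $k>\theta n$ and $\rho\ge1$, then
$U_k\rho^k\le D(\rho)$ and \cref{lem:kernel}(ii) applies. In the other two
cases $U_k\rho^k\le D(1)\rho^{\theta n}$, and we use \cref{lem:kernel}(ii)
together with \eqref{eq:amgm}. This proves the claim. Now take
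$\rho=|\tau|^2$ with $\tau\in Z$, where $|\tau-1|\le1$. The formula for
$\delta_k$ in terms of $\mu$ and \eqref{eq:measures} give
\begin{equation}\label{eq:tails}
        U_k|\delta_k|^2\le2\lambda^{2n}.
\end{equation}

\emph{Two estimates for one sum.}
Let $S_k=\sum_{j\le k}(W_j-D_j)$, and consider
\[
        \Sigma=\sum_{k=0}^{n-1}(\theta n-k)\,S_k\,|\delta_k|^2 .
\]
We use \cref{lem:kernel}(i). For $k\le\theta n$ we have $S_k\ge W_0-U_k$. For
$k>\theta n$, the identity $Q(1)=0$ gives $S_k=\sum_{j>k}(D_j-W_j)\le U_k$. In
both cases
\[
        (\theta n-k)S_k\ge\max\{\theta n-k,0\}\,W_0-nU_k .
\]
Since $\theta n-k\ge1$ for $k<m$, inequalities \eqref{eq:mass} and
\eqref{eq:tails} imply
\begin{equation}\label{eq:lower}
        \Sigma\ge\frac{W_0}n-2n^2\lambda^{2n}.
\end{equation}

In the other direction, $Q(1)=0$ shows that
$R(\rho):=\sum_{k=0}^{n-1}S_k\rho^k$ equals $Q(\rho)/(1-\rho)$. As
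$\rho-1>0.1$ on $J$, \cref{lem:Q} gives, uniformly on $J$,
\[
        R^*(\rho):=\sum_{k=0}^{n-1}(\theta n-k)S_k\rho^k
        =\theta nR(\rho)-\rho R'(\rho)=O\bigl(nB(\rho)^n\bigr).
\]
The formula for $\delta_k$ in terms of $\nu$, followed by
\eqref{eq:logconvex} and \eqref{eq:measures}, now yields
\[
        \Sigma=\int_Y\!\int_Y(\tau-1)(\tau'-1)R^*(\tau\tau')\,
        d\nu(\tau)\,d\overline\nu(\tau')=O(n\lambda^{2n}).
\]
Comparison with \eqref{eq:lower} proves the lemma.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
By \cref{lem:kernel}(iii) and \cref{lem:extract},
\[
        M\le\frac{1+\sqrt{W_0}}{0.684^n}
        =O\Bigl(n^{3/2}\Bigl(\frac{1.02455}{0.684}\Bigr)^n\Bigr).
\]
Since $1.02455/0.684<1.4979$, we have $M\le1.498^n$ for all $n$ beyond an
absolute threshold. The bound on $T(n)$ follows by replacing the three letters
with the standard basis of $\mathbb R^3$.
\end{proof}

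\section{On the exponential base}

\cref{lem:kernel} alone gives $W_0\le W(1)=D(1)\le2\Delta(1)^n$. This leads to
the base
\[
        \frac{\Delta(1)^{1/2}}{0.684}=1.5004\ldots,
\]
and the same computation with $a=1/2$ leads to exactly $3/2$. We accept the
small loss from $a>1/2$ because it keeps the bound on $D(\rho)$ valid down to
$\rho=0.81$, which leaves room for the circle $Z$ to surround the point $1$.

The whole gain comes from the slit, where $Q$ obeys an exponentially smaller
bound than $D$. For example, $B(1.21)=1.0856$, while
$\Delta(1.21)=1.1114\ldots$. The slit carries about $41\%$ of the harmonic
measure, and this lowers the bound on the growth rate of $W_0$ from
$\Delta(1)=1.0533\ldots$ to $\lambda^2=1.0497\ldots$.

The value of $a$, the domain $\Omega$ and the four nodes were chosen to keep
the verification short. We do not claim that $1.498$ is the best base that the
method can give.

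\section*{Declaration of Generative AI}
This note, including its proofs and numerical evaluations, was produced by an
AI system. No numerical software was used. Every table entry can be reproduced
from the displayed formulas with a calculator.

\begin{thebibliography}{99}

\bibitem{BK1}
S.~Bhandari and A.~Khetan,
\emph{Improved upper bound for the size of a trifferent code},
arXiv:2402.02390 (2024).

\bibitem{BKvec}
S.~Bhandari and A.~Khetan,
work introducing vector trifference (2025), cited here as described in
\cite{DF}.

\bibitem{BK2}
S.~Bhandari and A.~Khetan,
\emph{Constructions and upper bounds for trifferent codes},
arXiv:2611.33212 (2026).

\bibitem{Bhatia}
R.~Bhatia,
\emph{Matrix Analysis},
Graduate Texts in Mathematics 169, Springer, 1997.

\bibitem{DF}
S.~Della Fiore,
\emph{A note on vector trifferent codes over the Sphere},
arXiv:2608.04256 (2026).

\bibitem{Elias}
P.~Elias,
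\emph{Zero error capacity under list decoding},
IEEE Trans. Inform. Theory \textbf{34} (1988), 1070--1074.

\bibitem{GDLD}
F.~Girardi, S.~Della Fiore, L.~Lami and M.~Dalai,
\emph{Trifferent codes have exponential growth strictly below $3/2$},
arXiv:2612.20309 (2026).

\bibitem{GZ}
C.~D.~Godsil and J.~Zaks,
\emph{Colouring the sphere},
arXiv:1201.0486 (2012).

\bibitem{Ransford}
T.~Ransford,
\emph{Potential Theory in the Complex Plane},
London Mathematical Society Student Texts 28, Cambridge University Press, 1995.

\bibitem{Salmon}
A.~Salmon,
\emph{The half-rate linear programming bound for binary codes is
$\frac12-\frac1\pi$},
arXiv:2609.03736 (2026).

\end{thebibliography}

\end{document}
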